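\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\TG}{T^{\mathrm G}}
\newcommand{\tX}{\tilde X}

\title{Heavy-traffic optimal scheduling of multistage jobs \\
in systems with a single bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gittins index policy minimizes the mean delay of multistage jobs in the
M/G/1 queue, provided that a job needs nothing but the server and can always
use all of it. If jobs also wait for external events, have limited
parallelism, or use other resources, the Gittins value is only a lower bound.
In this paper, we prove that this bound is exact in heavy traffic whenever the
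server is the only bottleneck. We assume Poisson arrivals, preemption, and
capacity sharing. A job is an arbitrary Markov chain of steps on a countable
space, so routes may be unbounded, and service times, routes, and external
delays may depend on each other. The work of a job on each resource must have
a finite moment of some order $p>2$, and its minimal duration a finite mean.
We construct a policy whose mean delay is at most $1+O(1/\ell)$ times the
Gittins value plus a polynomial in $\ell$, where $\ell$ can be taken of order
$\log(1/(1-\rho))$ and $\rho$ is the load of the server. Serving jobs greedily
in the order of their indexes is not enough: in a family of examples, it gives
a mean delay of order at least $1/(1-\rho)$, while the optimum is
polylogarithmic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that jobs arrive at a server according to a Poisson process, and that
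a preemptive scheduler, which does not know the future, wants to minimize
their mean delay. The solution is to serve the job with the highest
{\em Gittins index} \cite{Git11,Scu21b}. This remains true for
{\em multistage jobs}, which reveal their progress stage by stage
\cite{Scu18}, and for them the index can be computed recursively. For two
consecutive stages with monotone hazard rates, Aalto \cite{Aal21} proved that
the index at attained service $a$ in the first stage is
\[
G(1,a)=\sup_{\Delta\ge0}
\frac{P\{B\le\Delta\}}{1/G_1(a)+E[\min\{B,\Delta\}]},
\]
where $G_1$ is the index of the first stage alone and $B$ is the service time
of the second stage. Aalto and Scully \cite{Aal22} extended the recursion to
all sequential multistage jobs. The optimal mean delay $\TG$ of this
single-server model is therefore well understood.

\subsection{Multistage jobs that need more than the server}
\label{subsec:more}

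The model assumes that every stage is served by the same server, and that a
job can use the whole server at any time. Typical multistage jobs violate this
in three ways.
\begin{itemize}
\item
{\em External delays.} Between two stages, the job waits for a disk, a remote
call, or a user.
\item
{\em Rate limits.} The server is a pool of processors, and a stage can use
only some of them.
\item
{\em Other resources.} A stage is served at another station, or needs several
resources at the same time.
\end{itemize}
The index theorem fails for such jobs. Ignoring the extra constraints shows
that $\TG$ is a lower bound, and the question is what it says about the
actual optimum $T^*$.

The difficulty is that the Gittins policy serves a large job only in the rare
moments when no better job is present, and then at full speed. A job with a
rate limit or frequent external delays cannot use such bursts. Its own work
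may be the only work available at those moments, so that the server loses
capacity exactly when it matters.

\subsection{Contribution and the structure of the paper}
\label{subsec:contribution}

We show that, with a single bottleneck, all three constraints are
asymptotically free. Fix the law of a job, given as a countable Markov chain
of steps. Assume that its work on each resource has a finite moment of order
$p>2$, that its minimal duration $D$ has a finite mean, and that one resource,
the server, receives strictly more mean work than any other. Let the load
$\rho$ of the server tend to $1$. Then
\begin{equation}
T^*/\TG\to1 .
\label{eq:intro-limit}
\end{equation}
This follows from a bound that holds at every load $\rho\in[1/2,1)$. For all
integers $\ell$ above a multiple of $\log(1/(1-\rho))$, where the multiple
depends on the job law,
\begin{equation}
\TG\le T^*\le\Big(1+\frac C\ell\Big)\TG+C\ell^{47}E[S]+\ell^{24}E[D].
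\label{eq:intro-bound}
\end{equation}
Here $S$ is the work of a job on the server, and $C$ depends only on $p$. The
bound does not depend on the number of stages or on the rate limits, except
through $E[D]$ and the moments of the work. We have not tried to reduce the
exponents, and (\ref{eq:intro-bound}) is not meant as a numerical estimate.

The policy behind (\ref{eq:intro-bound}) has two ingredients. First, the
Gittins index divides the work into levels, and every job gets a slow
{\em timetable}. Each level executes its part of all the timetables on a clock
of its own, and hence becomes a smooth stream of work that can be accelerated
by a large factor. Second, the clocks are coupled in a {\em cascade}, in which
a level runs exactly when the better levels are sufficiently up to date. The
cascade turns the bursts of the Gittins policy into small changes of rate,
with almost no loss of capacity.

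The problem is formulated in Section~\ref{sec:problem}.
Section~\ref{sec:relaxed} derives the levels and a lower bound from the
single-server relaxation. The policy is defined in Section~\ref{sec:policy},
and (\ref{eq:intro-bound}) is proved in Section~\ref{sec:performance} as
Theorem~\ref{thm:main}. Section~\ref{sec:heavy} gives (\ref{eq:intro-limit}).
Section~\ref{sec:special} treats special cases and shows that the greedy use
of the index can be exponentially worse than the optimum.
Section~\ref{sec:conclusions} concludes. Four lemmas are proved in
Appendices~\ref{app:regular}--\ref{app:mean}.

\subsection{Related work}
\label{subsec:related}

The closest results compare a more complicated system with the Gittins policy
on a single server. Scully, Grosof, and Harchol-Balter \cite{Scu20} proved
that the Gittins policy is heavy-traffic optimal in the M/G/$k$ queue, and
Hong and Scully \cite{Hon24} added renewal arrivals and setup times. In these
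models, any $k$ jobs can keep the whole system busy. Xie et al.\ \cite{Xie26}
recently proved heavy-traffic optimality, relative to pooled SRPT, for jobs of
known size in a generalized switch. Jobs with parallel and sequential phases
are studied in \cite{Ber22}. For the M/G/$k$ queue, the bounds of \cite{Scu20}
are much sharper than ours. However, we know of no earlier result of this kind
for general multistage jobs with external delays, arbitrary rate limits, or
dependent work on several resources.

Networks with one bottleneck have asymptotically optimal policies in the
Brownian framework \cite{Har98,Bel01,Ata05,Dai08}. Those policies choose among
finitely many buffers, and do not use the size or the attained service of an
individual job. Size-based priorities, on the other hand, can make a network
unstable \cite{Ver05}.

Several of our tools are borrowed. The running maximum of the rank is Weber's
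prevailing charge \cite{Web92}, and its use as a priority is the monotonic
Gittins policy of \cite{Scu21a}. Lemma~\ref{lem:prevailing} is standard, and
we derive it from the single-job profit (SJP) function of \cite{Scu18}. The
lower bound in Lemma~\ref{lem:lower} is a variant of the work integral of
\cite{Scu20}. Safety stocks that prevent idling go back to
\cite{Har98,Bel01}, and virtual clocks are familiar from packet scheduling
\cite{Zha90}.

\section{Optimal scheduling problem with several resources}
\label{sec:problem}

There are resources $i=0,1,\ldots,m$, each of capacity $1$. Resource $0$ is
called the {\em server}, and $m=0$ is allowed. A job is a sequence of
{\em steps} $x_1,\ldots,x_J$, which is the trajectory of a Markov chain on a
countable set until its absorption. We assume that $J<\infty$ almost surely. A
step $x$ requires work $s_i(x)\ge0$ from resource $i$ and has a minimal
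duration $d(x)>0$, where $d(x)\ge\max_i s_i(x)$. Let
\[
S_i=\sum_{j=1}^J s_i(x_j),\qquad D=\sum_{j=1}^J d(x_j),
\]
and write $s=s_0$ and $S=S_0$.

Independent jobs arrive according to a Poisson process of rate $\lambda$. The
system starts empty. The scheduler knows $\lambda$ and the law of a job, and
it sees a step when the job enters it. At each time, it gives the current step
$x$ of each job a speed $u\in[0,1/d(x)]$. The step then uses the amount
$u\,s_i(x)$ of the capacity of resource $i$, and it ends when the integral of
its speed reaches $1$. No capacity may be exceeded. Decisions depend only on
the past and may be randomized.

This covers the features of Section~\ref{subsec:more}. A step without work is
an external delay.\footnote{
A delay that cannot be slowed down is simply allowed to elapse, after which
the job waits.}
A step with $d(x)>s(x)$ has a rate limit. A stage whose service time is
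unknown and lies on a lattice, as in the discrete-time model of \cite{Aal21},
is a string of equal steps indexed by the attained service. Known sizes, size
estimates, and dependence between stages are encoded in the state of the
chain.

Let $N^\pi(t)$ be the number of jobs under policy $\pi$. In line with Little's
formula, the mean delay is
\[
T^\pi=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^tE[N^\pi(u)]\,du,
\qquad T^*=\inf_\pi T^\pi .
\]
The loads are $\rho_i=\lambda E[S_i]$, and we put $\rho=\rho_0$ and
$\eps=1-\rho$.

Fix $p>2$. In Sections~\ref{sec:relaxed}--\ref{sec:performance}, $\ell$ is an
integer such that
\begin{equation}
\begin{split}
&\ell\ge\ell_0,\qquad m\le\ell,\qquad e^{-\ell}\le\eps\le1/2,\qquad
\rho_i\le1-1/\ell\quad(i\ge1),\\
&E[(\lambda S_i)^2]\le\ell,\qquad E[(\lambda S_i)^p]\le e^{\ell}\quad(i\ge0),
\qquad E[D]<\infty .
\end{split}
\label{eq:ell}
\end{equation}
The constant $\ell_0$ is large and depends only on $p$. The letter $C$ denotes
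constants that depend only on $p$ and may change from line to line. In these
sections and in the appendices, we choose the time unit so that $\lambda=1$.

\section{Gittins index approach to the scheduling problem}
\label{sec:relaxed}

Relax the problem by dropping the resources $i\ge1$ and the speed limits. What
remains is an M/G/1 queue with multistage jobs. We denote its optimal mean
delay by $\TG$, since it is attained by the Gittins policy \cite{Scu21b}.
Clearly
\begin{equation}
T^*\ge\max\{\TG,E[D]\}.
\label{eq:trivial}
\end{equation}

The {\em rank} of a step is the reciprocal of its Gittins index,
\[
R(x)=\inf_\kappa\frac{E_x[s(x_1)+\cdots+s(x_\kappa)]}{P_x\{\kappa=J\}} .
\]
Here the chain starts from $x_1=x$, and $\kappa\in\{1,\ldots,J\}$ runs over
the rules for giving up after step $\kappa$, having seen the next step, for
which the denominator is positive. Note that $R(x)\ge s(x)$. The
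{\em prevailing rank} of step $j$ of a job is
$\bar R_j=\max_{k\le j}R(x_k)$.

\begin{lemma}
\label{lem:prevailing}
With the convention $0/0=0$, the following hold.
\begin{itemize}
\item[(i)]
For any history $x_1,\ldots,x_k$ of an unfinished job,
\[
E\Big[\sum_{j=k}^J s(x_j)/\bar R_j\,\Big|\,x_1,\ldots,x_k\Big]\le1 .
\]
\item[(ii)]
For any Borel set $A\subset(0,\infty)$,
\[
E\Big[\sum_{j=1}^J\frac{s(x_j)}{\bar R_j}1_{\{\bar R_j\in A\}}\Big]
=P\{\bar R_J\in A\}.
\]
\end{itemize}
\end{lemma}

\paragraph{Proof}
Let $Q_x(r)$ be the supremum over all rules $\kappa$ of
$rP_x\{\kappa=J\}-E_x[\sum_{j\le\kappa}s(x_j)]$. The SJP function is
$V_x(r)=\max\{Q_x(r),0\}$, with value $r$ for a completed job, and
$Q_x(r)=-s(x)+E_x[V_{x_2}(r)]$. The function $Q_x$ is continuous, and
$Q_x(r)>0$ if and only if $r>R(x)$. Thus $V_x(r)=Q_x(r)$ when $R(x)\le r$, and
$V_x(r)=0$ when $R(x)\ge r$.

Call a maximal string of steps with the same prevailing rank $r$ a {\em run}.
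Start from a step $x$ of the run, and iterate the recursion until the run
ends. Since $0\le V\le r$, we get
\[
V_x(r)=r\,P\{\hbox{the job ends in this run}\}
-E[\hbox{work in the rest of the run}].
\]
The left hand side is nonnegative, and it is zero at the first step of the
run. Dividing by $r$ and summing over the runs with $r>0$ gives both claims.
\hfill $\Box$
\vskip 6pt

We now divide the work into {\em levels}. Let
\[
g_0=1,\qquad g_c=\ell^{-46}(1-1/\ell)^{c-1},\qquad\sigma_c=g_{c-1}-g_c
\qquad(c\ge1),
\]
and let $n$ be the least index with $g_n\le\eps$. By (\ref{eq:ell}), we have
$n\le\ell^2$ and $g_n\ge e^{-2\ell}$. Also $\sigma_1\ge1/2$, and
$\sigma_c=g_{c-1}/\ell$ for $c\ge2$.

Give each job an independent label $U$, uniform on $[0,1]$, and order the
pairs $(\bar R_j,U)$ lexicographically. The load of the server defines a
measure without atoms on these pairs. We cut their range into consecutive
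intervals, the levels $1,\ldots,n$, so that level $c<n$ has load $\sigma_c$.
Level $n$ then has load $g_{n-1}-\eps\le\sigma_n$. The level of a job never
decreases, and the level of a step is known when the job enters it.

Let $q_c$ be the probability that the last step of a job is in level $c$, and
put $\beta_c=q_c/\sigma_c$ and $\beta_{n+1}=0$. Let $S_{\le c}$ be the work of
a job on the server in levels $1,\ldots,c$, and put $M_c=E[S_{\le c}^2]$. Then
$M_c\le\ell$ and $M_c\ge E[S_{\le1}]^2\ge1/4$.

\begin{lemma}
\label{lem:lower}
\begin{itemize}
\item[(i)]
We have $2\ge\beta_1\ge\cdots\ge\beta_n\ge0$. A job reaches a level above $1$
with probability at most $2g_1$.
\item[(ii)]
The relaxed optimum satisfies
\begin{equation}
\TG\ge\sum_{c=2}^n(\beta_c-\beta_{c+1})\frac{M_{c-1}}{2g_{c-1}} .
\label{eq:lower}
\end{equation}
\end{itemize}
\end{lemma}

\paragraph{Proof}
{\em (i)}
For $c<n$, let $r_c>0$ be the prevailing rank at the cut between levels $c$
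and $c+1$. Lemma~\ref{lem:prevailing}(ii), applied for each value of the
label, gives
\begin{equation}
\beta_c\ge1/r_c\ge\beta_{c+1}.
\label{eq:beta}
\end{equation}
Moreover, $\beta_1\le1/\sigma_1\le2$. Hence
$\sum_{c\ge2}q_c\le\beta_1\sum_{c\ge2}\sigma_c\le2g_1$.

\vskip 3pt
{\em (ii)}
Consider any policy for the relaxed problem. Let $B_c(t)$ be the remaining
work in level $c$ of all the jobs present at time $t$, including the steps not
yet revealed. In level $c<n$, we have $1/\bar R_j\ge\beta_{c+1}$ by
(\ref{eq:beta}). Applying Lemma~\ref{lem:prevailing}(i) to each job present,
we obtain
\[
E[N(t)]\ge\sum_{c=1}^{n-1}\beta_{c+1}E[B_c(t)]
=\sum_{c=2}^n(\beta_c-\beta_{c+1})E[B_1(t)+\cdots+B_{c-1}(t)].
\]
On every sample path, $B_1+\cdots+B_{c-1}$ is at least the workload of a
work-conserving M/G/1 queue with service times $S_{\le c-1}$. By the
Pollaczek--Khinchine formula, the mean of that workload tends to
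$M_{c-1}/(2g_{c-1})$.
\hfill $\Box$

\section{Timetable policy}
\label{sec:policy}

\subsection{Timetables}

A step $x$ in level $c$ is given the {\em timetable length}
\[
\theta=\ell^{24}d(x)+\ell^9s(x)/\sigma_c .
\]
The timetable of a job starts at its arrival time and lists its steps
consecutively with these lengths. The work of a step is spread uniformly over
its interval. Thus, in the timetable, a job in level $c$ uses the server at
rate at most $\ell^{-9}\sigma_c$, and any resource at rate at most
$\ell^{-24}$. The mean length of a timetable is at most
\begin{equation}
\ell^{24}E[D]+\ell^{11}.
\label{eq:length}
\end{equation}

For stationarity, the scheduler also simulates a Poisson process of fictitious
jobs with negative arrival times. Only finitely many of them will matter, and
the capacity given to them is left unused.

Let $f_{c,i}(\tau)$ be the total rate at which steps of level $c$ use resource
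$i$ at timetable time $\tau$. To $f_{n,0}$ we add a fictitious constant rate
$\eps-g_n$, so that $E[f_{c,0}(\tau)]=\sigma_c$ for all $c\le n$. The
{\em padded rate} of level $c$ is
\[
\tilde f_c=\max\Big\{f_{c,0},\ \sigma_c/2,\ \kappa_c\max_{i\ge1}f_{c,i}\Big\},
\]
where $\kappa_1=(1-1/(2\ell))^{-1}$ and $\kappa_c=2\ell^{21}\sigma_c$ for
$c\ge2$. All the $\kappa_c$ are at most $2$. Let $X_c(s,t)$ and $\tX_c(s,t)$
be the integrals of $f_{c,0}$ and $\tilde f_c$ over $(s,t)$. The subscript
$\le c$ denotes a sum over levels $1,\ldots,c$.

\subsection{Clocks}

Level $c$ has a {\em clock} $\tau_c(t)$, which tells how far its part of the
timetables has been executed at real time $t$. Define the lags and their
weighted sums by
\[
y_c(t)=t-\tau_c(t),\qquad L_c(t)=\sum_{b\le c}\sigma_by_b(t),
\]
with $y_0=L_0=0$. The parameters of the policy are
\[
K=\ell^{17},\qquad\Lambda=2\ell^{18},\qquad
h_c=\ell^{-11}\Big(\frac1{g_c}-1\Big),\qquad
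\Delta_c=\frac{\ell^{-11}}{g_cg_{c-1}} .
\]
Note that $h_c-h_{c-1}=\sigma_c\Delta_c$. We start from $y_c(0)=\Delta_c$, so
that $L_c(0)=h_c$.

\begin{definition}
\label{def:policy}
At each integer time $t$, the {\em timetable policy} $\pi_\ell$ makes the
following decisions for the slot $[t,t+1)$.
\begin{itemize}
\item[(i)]
For $c=1,\ldots,n$, level $c+1$ gets the share $a_{c+1}=Kg_c$ if
$L_c(t)\le h_c$, and $a_{c+1}=0$ otherwise. Level $1$ gets the rest,
$a_1=1-\sum_{c=2}^{n+1}a_c$. The share $a_{n+1}$ is left unused.
\item[(ii)]
Level $c\le n$ is {\em blocked} if $a_c>0$ and $y_c(t)-y_{c-1}(t)<\Lambda$.
The clock of a blocked level stands still. Every other clock moves according
to $\tau_c'=a_c/\tilde f_c(\tau_c)$.
\item[(iii)]
A step of level $c$ with timetable length $\theta$ is served at speed
$\tau_c'/\theta$ while $\tau_c$ is in its timetable interval.
\end{itemize}
\end{definition}

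\begin{lemma}
\label{lem:feasible}
The timetable policy is feasible and uses only the past.
\end{lemma}

\paragraph{Proof}
We have $\sum_{c\ge2}a_c\le K\ell g_1<1$, so that $a_1>0$. For $2\le c\le n$,
we have $a_c\le K\ell\sigma_c$. Since $\tilde f_c\ge\sigma_c/2$, every clock
has speed at most $\Lambda$. The speed of a step $x$ is thus at most
$\Lambda/\theta\le1/d(x)$.

By rule (ii), the order $t\ge\tau_1(t)\ge\cdots\ge\tau_n(t)$ is preserved.
Levels do not decrease along a job. Hence, when $\tau_c$ reaches the interval
of a step of level $c$, the job has arrived and all its earlier steps are
complete. So the steps are served in the correct order, and
$\tilde f_c(\tau_c)$ depends only on steps already seen.

Level $c$ uses resource $i$ at rate $f_{c,i}(\tau_c)\tau_c'$. For the server,
this is at most $a_c$. For $i\ge1$, it is at most $a_c/\kappa_c$, and
\[
\sum_{c\le n}\frac{a_c}{\kappa_c}\le1-\frac1{2\ell}+\frac n{2\ell^3}\le1 .
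\]
This completes the proof.
\hfill $\Box$

\section{Mean delay of the timetable policy}
\label{sec:performance}

The main result needs four auxiliary lemmas. In all of them, $t$ is an
integer. The {\em backlog} of levels $1,\ldots,c$ is
\[
W_c(t)=\sum_{b\le c}\tX_b(\tau_b(t),t).
\]
In slot $t$, it increases by $\tX_{\le c}(t,t+1)$ and decreases by the shares
of those levels $b\le c$ that are not blocked. Since
$\tilde f_b\ge\sigma_b/2$, we always have $L_c\le2W_c$.

Let $H_0=\lceil g_n^{-3}\rceil$. We call $t$ {\em regular} if, for all
$c\le n$ and all integers $t-2H_0\le s<s'\le t$,
\begin{align}
|\tX_c(s,s+1)-\sigma_c|&\le\ell^{-3}\sigma_c,
\label{eq:R1}\\
\tX_{\le c}(s,s')&\ge(1-g_c-Kg_c/4)(s'-s)-4\ell^{-14}/g_c .
\label{eq:R2}
\end{align}
Regularity is a property of the timetables alone. If (\ref{eq:R1}) holds on
all the unit intervals that meet $(\tau_c(t),t)$, then
\begin{equation}
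|W_c(t)-L_c(t)|\le\ell^{-3}L_c(t)+2 .
\label{eq:proxy}
\end{equation}

For a job $z$, let $A_z(s,t)$ be the work in its timetable during $(s,t)$,
summed over all the resources.

\begin{lemma}
\label{lem:regular}
\begin{itemize}
\item[(i)]
For all $c$ and $\tau$, $E[\tilde f_c(\tau)-f_{c,0}(\tau)]\le e^{-2\ell^2}$.
\item[(ii)]
There are functions $\chi_t\in[0,1]$ of the timetables such that $\chi_t=1$ if
$t$ is not regular, $E[\chi_t]\le e^{C\ell-\ell^2}$, and adding a job $z$
changes $\chi_t$ by at most $e^{C\ell}A_z(t-2H_0,t)$.
\end{itemize}
\end{lemma}

\paragraph{Proof}
See Appendix~\ref{app:regular}.
\hfill $\Box$
\vskip 6pt

The next lemma explains the cascade. As soon as $L_c$ falls to $h_c$, level
$c+1$ takes $K$ times the spare capacity of the better levels, and this pushes
$L_c$ back up. As a result, every level keeps a stock of work.

\begin{lemma}
\label{lem:block}
If $t\ge0$ is regular, no level is blocked in slot $t$.
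\end{lemma}

\paragraph{Proof}
See Appendix~\ref{app:block}.
\hfill $\Box$
\vskip 6pt

\begin{lemma}
\label{lem:crude}
Let $p'=(p+2)/4>1$. For all $t\ge0$, $E[W_n(t)^{p'}]\le e^{C\ell}$.
\end{lemma}

\paragraph{Proof}
See Appendix~\ref{app:crude}.
\hfill $\Box$
\vskip 6pt

For a sequence $Y(t)$, write
$\langle Y\rangle=\limsup_{k\to\infty}k^{-1}\sum_{t<k}E[Y(t)]$.

\begin{lemma}
\label{lem:mean}
We have $\langle L_1\rangle\le C\ell^{47}$ and, for $2\le c\le n$,
\[
\langle L_c\rangle\le\Big(1+\frac C\ell\Big)\frac{M_{c-1}}{2g_{c-1}} .
\]
\end{lemma}

\paragraph{Proof}
See Appendix~\ref{app:mean}.
\hfill $\Box$
\vskip 6pt

\begin{theorem}
\label{thm:main}
For every $p>2$, there are constants $\ell_0$ and $C$ with the following
property. In the model of Section~\ref{sec:problem}, for every integer $\ell$
that satisfies (\ref{eq:ell}),
\[
\TG\le T^*\le T^{\pi_\ell}\le
\Big(1+\frac C\ell\Big)\TG+C\ell^{47}E[S]+\ell^{24}E[D].
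\]
\end{theorem}

\paragraph{Proof}
The claim does not depend on the time unit, so let $\lambda=1$. Consider a job
that is present at an integer time $t$, and let $c$ be the level of its last
step. Its timetable ends either after $t$ or in $(\tau_c(t),t]$. The mean
number of jobs of the first kind is at most (\ref{eq:length}).

By the displacement theorem, the ends of the timetables with last level $c$
form a Poisson process of rate $q_c$. Let $\Gamma_c(y)$ be the number of its
points in $(t-y,t]$. By the Pollaczek--Khinchine formula,
\[
E\Big[\sup_{y\ge0}\big(\Gamma_c(y)-(1+1/\ell)q_cy\big)\Big]\le\ell/2 .
\]
Consequently,
\[
E[N(t)]\le\ell^{24}E[D]+\ell^{11}+\ell^3
+\Big(1+\frac1\ell\Big)E\Big[\sum_{c=1}^nq_cy_c(t)\Big].
\]
Summation by parts gives
\[
\sum_{c=1}^nq_cy_c=\sum_{c=1}^n\beta_c(L_c-L_{c-1})
=\sum_{c=1}^n(\beta_c-\beta_{c+1})L_c .
\]
The coefficients are nonnegative by Lemma~\ref{lem:lower}(i), and the first
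one is at most $2$. By Lemma~\ref{lem:mean} and (\ref{eq:lower}), the time
average of the mean of this sum is at most $C\ell^{47}+(1+C/\ell)\TG$. Between
integer times, $E[N(t)]$ grows by at most $1$. The claim follows, since
$E[S]=\rho\ge1/2$.
\hfill $\Box$

\section{Optimal mean delay in heavy traffic}
\label{sec:heavy}

\begin{corollary}
\label{cor:heavy}
Fix the law of a job. Assume that $E[D]<\infty$, that $E[S_i^p]<\infty$ for
all $i$ and some $p>2$, and that $E[S_i]<E[S]$ for all $i\ge1$. As
$\lambda\uparrow1/E[S]$,
\[
\frac{T^*}{\TG}=1+O\Big((1-\rho)^{\frac{p-2}{48(p-1)}}\Big),
\]
and timetable policies attain this bound.
\end{corollary}

\paragraph{Proof}
Let $r=(\lambda E[S^p]/\eps)^{1/(p-1)}$. The truncated service times
$\min\{S,r\}$ have load at least $1-2\eps$. Under any policy, $rN(t)$ is at
least the workload of the M/G/1 queue with these service times. Therefore
\[
\TG\ge\frac{E[\min\{S,r\}^2]}{4\eps r}\ge c_0\,\eps^{-(p-2)/(p-1)}
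\]
for small $\eps$, where $c_0>0$ depends on the job law. Hence
$\ell=\lceil(\TG)^{1/48}\rceil$ satisfies (\ref{eq:ell}) for all small $\eps$.
Theorem~\ref{thm:main} now gives $T^{\pi_\ell}/\TG\le1+O(1/\ell)$.
\hfill $\Box$
\vskip 6pt

Thus, to first order, the optimal mean delay does not depend on the external
delays, the rate limits, or the other resources. For sequential multistage
jobs, it is determined by the indexes computed in \cite{Aal21,Aal22}. At a
fixed load, (\ref{eq:trivial}) and Theorem~\ref{thm:main} give
$T^{\pi_\ell}\le C\ell^{47}T^*$ under (\ref{eq:ell}).

\section{Special cases}
\label{sec:special}

\subsection{Networks with dependent service times}

If each step uses one resource, the model is an open multiclass network of
preemptive stations. Steps without work play the role of infinite-server
stations. Corollary~\ref{cor:heavy} needs no independence between the visits
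of a job. For example, a job may have the same unknown lattice size at every
station, and its route may depend on that size. If a step uses all the links
of a route at once, the model is a bandwidth-sharing network. With one
bottleneck link and known sizes from a countable set, and under the moment
conditions of the corollary, the optimum is then asymptotically the mean delay
of SRPT on that link alone.

\subsection{Task graphs on many processors}

Let there be $k$ unit-speed processors with free preemption and time sharing.
Each job is a finite acyclic graph of sequential tasks, drawn from a countable
set and known on arrival. Let $kS$ be its total work and $D_\infty$ the length
of its longest path.

Cut the schedule of the job on infinitely many processors into periods in
which the set of running tasks is constant. A period of length $t$ with $w$
tasks becomes a step with $s=wt/k$ and $d=\max\{t,s\}$. Feasible speeds for
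these steps give a feasible schedule for the tasks, and $D\le D_\infty+S$. The
relaxed optimum is the mean delay $T^{\mathrm{SRPT}}$ of SRPT on one processor
of speed $k$, which is a lower bound for every schedule of the task graphs.
Under (\ref{eq:ell}), Theorem~\ref{thm:main} gives a policy with mean delay at
most
\[
\Big(1+\frac C\ell\Big)T^{\mathrm{SRPT}}+C\ell^{47}E[S]+\ell^{24}E[D_\infty].
\]
The constants do not depend on $k$. This is a steady-state counterpart of
Graham's bound by work and longest path \cite{Gra69}.

\subsection{Greedy use of the Gittins index}

The obvious way to adapt the Gittins policy is to go through the jobs in
decreasing order of their current indexes, and to give each job the largest
speed that is still feasible. We call this the {\em greedy} policy.

\begin{proposition}
\label{prop:greedy}
There is a sequence of instances with $m=0$, known sizes, and $\eps\to0$, in
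which $T^*=O(\log^{47}(1/\eps))$, while the greedy policy has mean delay at
least $1/(16\eps)$.
\end{proposition}

\paragraph{Proof}
Let there be $k$ types of one-step jobs. Type $j$ has arrival rate $4^{-j}$
and work $2^j$. Let $d=2^j$ for $j<k$, and $d=4^k$ for type $k$. Then
$\eps=2^{-k}$, $1/4\le\lambda\le1/3$, and $\lambda E[D]\le2$. For large $k$,
(\ref{eq:ell}) holds with $p=3$ and $\ell=k$.

In the relaxed problem, give preemptive priority to the smaller types. By the
standard formula for preemptive priorities, type $j$ has mean delay
$4^j(1/2+j/4)$. So $\TG=O(k^2)$, and Theorem~\ref{thm:main} gives
$T^*=O(k^{47})$.

The rank of a job is here its remaining work. Under the greedy policy, the
first half of a job of type $k$ is therefore served only when no job of a
smaller type is present. Such times are contained in the idle periods of the
M/G/1 queue formed by the smaller types alone. That queue is independent of
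the arrivals of type $k$, and its idle probability tends to $2\eps$. The first
half of the job needs $1/(2\eps^2)$ units of idle time. By Markov's
inequality, an interval of length $1/(8\eps^3)$ contains this much with
limiting probability at most $1/2$. Hence the long-run mean number of jobs of
type $k$ is at least $\eps^2/(16\eps^3)$.
\hfill $\Box$

\section{Conclusions}
\label{sec:conclusions}

The Gittins index of a multistage job is defined for a job that needs only one
server. We have shown that it determines the optimal mean delay in heavy
traffic also when jobs have external delays, rate limits, and dependent work
on other resources. This requires a single bottleneck, a moment of order above
two for the work, and a finite mean for the minimal duration. The index tells
which work should wait, but applying it greedily may waste the server. The
timetable policy keeps the priorities of the index and avoids that waste.

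Three questions remain. The first is the true order of the additive term in
Theorem~\ref{thm:main}, together with a policy simple enough to be practical.
The second is the case of infinite variance, where $\TG$ itself may be only
logarithmic in $1/(1-\rho)$. The third is the case of several bottlenecks with
dependent work, where a job that waits for one of them withholds work from the
others.

\appendix

\section{Proof of Lemma~\ref{lem:regular}}
\label{app:regular}

\paragraph{Proof}
The jobs, with their arrival times, steps, and labels, form a Poisson process.
Let $\nu$ be its intensity measure. We use two standard bounds for a sum
$Y=\sum_zw(z)$ with $w\ge0$. For $u>0$,
\begin{align}
P\{|Y-E[Y]|\ge u\}&\le2\exp\Big(-\frac{u^2}{2b(E[Y]+u)}\Big)
\qquad\hbox{if $w\le b$},
\label{eq:bern}\\
P\{Y\le E[Y]-u\}&\le\exp\Big(-\frac{u^2}{2\int w^2\,d\nu}\Big).
\label{eq:lowtail}
\end{align}
Suppose that $w(z)$ is the part of some work $B(z)$ that the timetable places
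in an interval of length $T$. Then $w\le B$, and the integral of $w$ over the
arrival time is $TB$. Hence
\begin{equation}
\int w^k\,d\nu\le T\,E[B^k]\qquad(k\ge1).
\label{eq:window}
\end{equation}

\vskip 3pt
{\em (i)}
For $c=1$, we have $\tilde f_1=f_{1,0}$ as soon as $f_{1,0}\ge1-1/(4\ell)$ and
$f_{1,i}\le1-3/(4\ell)$ for all $i\ge1$. The means of these variables are
$1-\ell^{-46}$ and at most $1-1/\ell$, respectively.

For $c\ge2$, we have $\tilde f_c=f_{c,0}$ as soon as $f_{c,0}\ge\sigma_c/2$
and $f_{c,i}\le\ell^{-21}/4$ for all $i\ge1$. By Lemma~\ref{lem:lower}(i) and
the Cauchy--Schwarz inequality,
\[
E[f_{c,i}]\le(2g_1E[S_i^2])^{1/2}\le\sqrt2\,\ell^{-22.5}.
\]

Apply (\ref{eq:bern}) with $b=\ell^{-9}\sigma_c$ for the server and
$b=\ell^{-24}$ for the other resources. In both cases above, we get
$P\{\tilde f_c\ne f_{c,0}\}\le e^{-\ell^3/C}$. Since
$E[\tilde f_c^2]\le C\ell$, the claim follows from the Cauchy--Schwarz
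inequality.

\vskip 3pt
{\em (ii)}
Write each of the conditions (\ref{eq:R1}) and (\ref{eq:R2}) in the form
$\phi\le1$, where
\[
\phi=\frac{|\tX_c(s,s+1)-\sigma_c|}{\ell^{-3}\sigma_c}
\qquad\hbox{or}\qquad
\phi=\frac{(1-g_c-Kg_c/4)(s'-s)-\tX_{\le c}(s,s')}{4\ell^{-14}/g_c}.
\]
We claim that $P\{\phi>1/2\}\le e^{-\ell^2}$ in both cases. In the first case,
(\ref{eq:bern}) shows that $X_c(s,s+1)$ deviates from $\sigma_c$ by more than
$\ell^{-3}\sigma_c/4$ with probability at most $e^{-\ell^3/C}$. By (i) and
Markov's inequality, the padding exceeds the same amount with probability at
most $e^{C\ell-2\ell^2}$.

In the second case, let $T=s'-s$ and $u=Kg_cT/4+2\ell^{-14}/g_c$. Then
$u^2\ge2\ell^3T$. Since $\tX\ge X$, the claim follows from (\ref{eq:lowtail}),
(\ref{eq:window}), and $M_c\le\ell$.

Now put $\chi_t=\min\{1,\sum(2\phi-1)^+\}$, where the sum runs over the at
most $e^{C\ell}$ conditions that define the regularity of $t$. The first two
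properties are immediate. Adding a job $z$ changes $\tX_{\le c}(s,s')$ and
$\tX_c(s,s')$ by at most $2A_z(s,s')$, and the denominators above are at least
$e^{-C\ell}$. This gives the third property.
\hfill $\Box$

\section{Proof of Lemma~\ref{lem:block}}
\label{app:block}

\paragraph{Proof}
Put $\delta_c=\ell^{-13}/(4g_c)$ for $c\ge1$, and $\delta_0=0$. The proof has
two parts.

\vskip 3pt
$1^\circ$
We first show that
\begin{equation}
L_c(t)\ge h_c-\delta_c\qquad(c\le n).
\label{eq:stock}
\end{equation}
We may assume that $c\ge1$ and $L_c(t)\le h_c$. Let $s\ge\max\{0,t-H_0\}$ be
the least integer such that $L_c\le h_c$ at all the integers of $[s,t]$. At
these times, the lags of levels $1,\ldots,c$ are at most
$h_c/\sigma_c\le H_0$. So (\ref{eq:proxy}) holds at both $s$ and $t$.

In the slots $s,\ldots,t-1$, level $c+1$ gets the share $Kg_c$, and levels
$1,\ldots,c$ get at most $1-Kg_c$. By (\ref{eq:R2}),
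\begin{equation}
W_c(t)\ge W_c(s)+\frac K2g_c(t-s)-\frac{4\ell^{-14}}{g_c}.
\label{eq:push}
\end{equation}
If $t-s=H_0$, the right hand side exceeds $2h_c+2$, which contradicts
(\ref{eq:proxy}). Hence $s=0$ or $L_c(s-1)>h_c$.

In one slot, $L_c$ decreases by at most $\sum_b2a_b\le2$. Thus
$L_c(s)\ge h_c-2$ in both cases. From (\ref{eq:push}) and (\ref{eq:proxy}),
\[
L_c(t)\ge h_c-2-\frac{4\ell^{-14}}{g_c}-2(\ell^{-3}h_c+2)\ge h_c-\delta_c,
\]
where we used $h_c\le\ell^{-11}/g_c$ and $1/g_c\ge\ell^{46}$. This proves
(\ref{eq:stock}).

\vskip 3pt
$2^\circ$
For level $1$, (\ref{eq:stock}) gives
$y_1\ge\Delta_1-\delta_1/\sigma_1\ge\Delta_1/2=\ell^{35}/2\ge\Lambda$.

Let then $2\le c\le n$ and $a_c>0$, so that $L_{c-1}\le h_{c-1}$. By
(\ref{eq:stock}),
\begin{align*}
\sigma_cy_c&=L_c-L_{c-1}\ge\sigma_c\Delta_c-\delta_c,\\
\sigma_{c-1}y_{c-1}&=L_{c-1}-L_{c-2}\le\sigma_{c-1}\Delta_{c-1}+\delta_{c-2}.
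\end{align*}
Here $\delta_{c-2}/\sigma_{c-1}\le\delta_c/\sigma_c=\Delta_c/(4\ell)$ and
$\Delta_{c-1}\le(1-1/\ell)\Delta_c$. Therefore
\[
y_c-y_{c-1}\ge\frac{\Delta_c}{2\ell}\ge\frac{\ell^{34}}2\ge\Lambda,
\]
and level $c$ is not blocked.
\hfill $\Box$

\section{Proof of Lemma~\ref{lem:crude}}
\label{app:crude}

\paragraph{Proof}
The proof has three parts.

\vskip 3pt
$1^\circ$
Let $F$ be a function of a Poisson process with finite intensity measure
$\nu$, and suppose that adding a point $z$ changes $F$ by at most $w(z)$. Then
\begin{equation}
E[|F-E[F]|^p]\le C\Big(\Big(\int w^2\,d\nu\Big)^{p/2}+\int w^p\,d\nu\Big).
\label{eq:rosenthal}
\end{equation}
To see this, write the process as a superposition of $k$ independent Poisson
processes with intensity $\nu/k$, and reveal them one by one. The $j$th
martingale difference $\xi_j$ of $F$ satisfies $|\xi_j|\le B_j+E[B_j]$, where
$B_j$ is the sum of $w$ over the $j$th process. The Burkholder--Rosenthal
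inequality \cite{Bur73} states that
\[
E\Big[\Big|\sum_j\xi_j\Big|^p\Big]\le
C\,E\Big[\Big(\sum_jE[\xi_j^2\mid\mathcal F_{j-1}]\Big)^{p/2}
+\sum_j|\xi_j|^p\Big].
\]
The right hand side is at most $C((kE[B_1^2])^{p/2}+kE[B_1^p])$. As
$k\to\infty$, we have $kE[B_1^r]\to\int w^r\,d\nu$ for $r=2$ and $r=p$. This
gives (\ref{eq:rosenthal}).

\vskip 3pt
$2^\circ$
Fix $t$. For integers $T\ge1$, let
\[
F_T=\tX_{\le n}(t-T,t)+\sum_{t-T<j\le t}\chi_j .
\]
Let $s\le t$ be the last integer with $L_n(s)\le h_n$. It exists, since
$L_n(0)=h_n$. At time $s$, all the lags are at most $H_0$, so that
$W_n(s)\le\tX_{\le n}(s-H_0,s)$. In every slot $j$ with $s<j<t$, we have
$a_{n+1}=0$. If $j$ is also regular, one full unit of backlog is removed, by
Lemma~\ref{lem:block}. Taking $T=t-s+H_0$, we obtain
\begin{equation}
W_n(t)\le H_0+1+\sup_{T\ge1}(F_T-T).
\label{eq:crude-path}
\end{equation}

\vskip 3pt
$3^\circ$
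By Lemma~\ref{lem:regular}, $E[F_T]\le(1-g_n/2)T$, and adding a job $z$
changes $F_T$ by at most $e^{C\ell}A_z(t-T-2H_0,t)$. The jobs whose timetables
meet this interval have finite intensity, by (\ref{eq:length}). So
(\ref{eq:rosenthal}), (\ref{eq:window}), and (\ref{eq:ell}) give
\[
E[|F_T-E[F_T]|^p]\le e^{C\ell}T^{p/2}.
\]

Let $T_0=1$ and $T_k=\lceil(1+g_n/4)T_{k-1}\rceil$. Since $F_T$ increases with
$T$, for $T_{k-1}\le T\le T_k$ we have
\[
F_T-T\le1+F_{T_k}-E[F_{T_k}]-g_nT_k/4 .
\]
For $u>0$ and real $v$, we have $((v-u)^+)^{p'}\le|v|^pu^{p'-p}$. Therefore
\[
E\Big[\Big(\sup_{T\ge1}(F_T-T-1)^+\Big)^{p'}\Big]
\le e^{C\ell}\sum_kT_k^{p'-p/2}\le e^{C\ell},
\]
since $p'-p/2=(2-p)/4<0$ and $g_n\ge e^{-2\ell}$. Together with
(\ref{eq:crude-path}), this proves the lemma.
\hfill $\Box$

\section{Proof of Lemma~\ref{lem:mean}}
\label{app:mean}

\paragraph{Proof}
Fix $c\le n$. The proof has five parts.

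\vskip 3pt
$1^\circ$
Let $B=e^{C_1\ell}$ and $H=\lceil B^2\rceil$, where $C_1$ is a large constant.
Call $t\ge H$ {\em good} if $L_n(t-H)\le B$ and all the integers of $[t-2H,t]$
are regular. By Lemmas~\ref{lem:regular} and~\ref{lem:crude},
\[
P\{\hbox{$t$ is not good}\}\le e^{C\ell}/B+(2H+1)e^{C\ell-\ell^2}.
\]
Choose first $C_1$ and then $\ell_0$ large enough. Then H\"older's inequality
and Lemma~\ref{lem:crude} give
\begin{equation}
E[L_c(t)1_{\{t\ \mathrm{is\ not\ good}\}}]\le1 .
\label{eq:notgood}
\end{equation}
We may also assume that $B\ge4\ell/g_n$.

If $t$ is good, the lags at time $t-H$ are at most $B/\sigma_n\le H$. Hence,
at all the integers of $[t-H,t]$, inequality (\ref{eq:proxy}) holds and no
level is blocked. Let $\Pi(t)=\tX_{\le n}(t-H,t)-X_{\le n}(t-H,t)$ be the
padding in this interval. By Lemma~\ref{lem:regular}(i), $E[\Pi(t)]\le1$.

\vskip 3pt
$2^\circ$
We divide the levels $b+1$, where $c\le b\le n$, into three groups.
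\begin{itemize}
\item
{\em Near levels}, with $g_b\ge\ell^{-10}g_c$. Such a level has a positive
share only if $L_c\le L_b\le h_b\le h'$, where $h'=1/(\ell g_c)$.
\item
{\em Middle levels}, with $\ell^{-19}g_c\le g_b<\ell^{-10}g_c$. Such a level
has a positive share only if $L_c\le h''$, where $h''=\ell^8/g_c$.
\item
{\em Far levels}, with $g_b<\ell^{-19}g_c$. Their shares add up to at most
$K\ell\cdot\ell^{-19}g_c=g_c/\ell$.
\end{itemize}
Let $O(s,t)$ be the total share of the middle levels in the slots
$s,\ldots,t-1$, and put
\[
Y(t)=\max_{0\le s\le t}\big(O(s,t)-g_c(t-s)/\ell\big).
\]
We claim that
\begin{equation}
\langle1_{\{Y>0\}}\rangle\le\ell^{-9}.
\label{eq:rare}
\end{equation}
This is trivial if there is no middle level. Otherwise, let $b+1$ be the first
one. In the slots $0,\ldots,t-1$, levels $1,\ldots,b$ get at least
$\tX_{\le b}(0,t)-W_b(t)$. By Lemma~\ref{lem:crude}, the mean of this quantity
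is at least $(1-g_b)t-e^{C\ell}$. Thus
$E[O(0,t)]\le\ell^{-10}g_ct+e^{C\ell}$.

On the other hand, $Y(j+1)=(Y(j)+O(j,j+1)-g_c/\ell)^+$. Summing the increments
shows that the number of times $j\le t$ with $Y(j)>0$ is at most
$\ell\,O(0,t)/g_c$. This proves (\ref{eq:rare}).

\vskip 3pt
$3^\circ$
Define
\[
Z(t)=\sup_{T\ge0}\big(X_{\le c-1}(t-T,t)-(1-5g_{c-1}/\ell)T\big)
\]
for $c\ge2$, and $Z(t)=\sup_{T\ge0}(X_1(t-T,t)-(1-3g_1/\ell)T)$ for $c=1$.

Let $t$ be good, and let $s$ be the last integer of $[t-H,t]$ with
$L_c(s)\le h'$. Then $W_c(s)\le2h'+2$. If there is no such integer, let
$s=t-H$, in which case $W_c(s)\le2B+2\le g_c(t-s)/\ell$. In the slots after
$s$, the near levels get nothing. In both cases,
\[
W_c(t)\le2h'+3+\tX_{\le c}(s,t)-(t-s)+O(s,t)+2g_c(t-s)/\ell .
\]
Here $O(s,t)\le Y(t)+g_c(t-s)/\ell$. For $c\ge2$, (\ref{eq:R1}) also gives
$\tX_c(s,t)\le2g_{c-1}(t-s)/\ell$. It follows that
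\[
W_c(t)\le2h'+3+\Pi(t)+Z(t)+Y(t).
\]

Repeat the argument with $h''$ in place of $h'$. Now the middle levels get
nothing either, and we obtain $W_c(t)\le2h''+3+\Pi(t)+Z(t)$. Using the first
bound when $Y(t)=0$ and the second one otherwise, we conclude that, for good
$t$,
\begin{equation}
W_c(t)\le2h'+3+\Pi(t)+Z(t)+2h''1_{\{Y(t)>0\}}.
\label{eq:good}
\end{equation}

\vskip 3pt
$4^\circ$
Next we bound $E[Z(t)]$. Let $c\ge2$. For each job, move all its work
$S_{\le c-1}$ to a single random time, whose density is proportional to the
rate of this work in the timetable. Do this independently for different jobs.
By the displacement theorem, the result is a compound Poisson process with
rate $1$ and jumps distributed as $S_{\le c-1}$. Given the timetables, its
expected increment over $(s,t)$ is $X_{\le c-1}(s,t)$.

A supremum of affine functions is convex. Hence Jensen's inequality and the
Pollaczek--Khinchine formula give
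\[
E[Z(t)]\le\frac{M_{c-1}}{2(1-5/\ell)g_{c-1}} .
\]
For $c=1$, the same argument gives $E[Z(t)]\le M_1/g_1\le\ell^{47}$.

\vskip 3pt
$5^\circ$
For good $t$, (\ref{eq:proxy}) gives $L_c(t)\le(1+2\ell^{-3})(W_c(t)+2)$.
Combining this with (\ref{eq:notgood}), (\ref{eq:rare}), and (\ref{eq:good}),
we get
\[
\langle L_c\rangle\le(1+2\ell^{-3})
\Big(\langle Z\rangle+\frac4{\ell g_c}+6\Big)+1 .
\]
For $c=1$, this is at most $C\ell^{47}$. For $c\ge2$, we have $M_{c-1}\ge1/4$
and $1/g_{c-1}\ge\ell^{46}$. So the terms other than $\langle Z\rangle$ are at
most $(C/\ell)M_{c-1}/g_{c-1}$, and the claim follows from part $4^\circ$.
\hfill $\Box$

\begin{thebibliography}{99}

\bibitem{Aal21}
S. Aalto,
Characterization of the Gittins index for sequential multistage jobs,
arXiv preprint, March 2021

\bibitem{Aal22}
S. Aalto and Z. Scully,
On the Gittins index for multistage jobs,
Queueing Systems 102, 353--371, 2022

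\bibitem{Ata05}
B. Ata and S. Kumar,
Heavy traffic analysis of open processing networks with complete resource
pooling: Asymptotic optimality of discrete review policies,
Annals of Applied Probability 15, 331--391, 2005

\bibitem{Bel01}
S.L. Bell and R.J. Williams,
Dynamic scheduling of a system with two parallel servers in heavy traffic with
resource pooling: Asymptotic optimality of a threshold policy,
Annals of Applied Probability 11, 608--649, 2001

\bibitem{Ber22}
B. Berg, J. Whitehouse, B. Moseley, W. Wang, and M. Harchol-Balter,
The case for phase-aware scheduling of parallelizable jobs,
Performance Evaluation 153, 2022

\bibitem{Bur73}
D.L. Burkholder,
Distribution function inequalities for martingales,
Annals of Probability 1, 19--42, 1973

\bibitem{Dai08}
J.G. Dai and W. Lin,
Asymptotic optimality of maximum pressure policies in stochastic processing
networks,
Annals of Applied Probability 18, 2239--2299, 2008

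\bibitem{Git11}
J. Gittins, K. Glazebrook, and R. Weber,
Multi-armed Bandit Allocation Indices, Second edition, Wiley, 2011

\bibitem{Gra69}
R.L. Graham,
Bounds on multiprocessing timing anomalies,
SIAM Journal on Applied Mathematics 17, 416--429, 1969

\bibitem{Har98}
J.M. Harrison,
Heavy traffic analysis of a system with parallel servers: Asymptotic
optimality of discrete-review policies,
Annals of Applied Probability 8, 822--848, 1998

\bibitem{Hon24}
Y. Hong and Z. Scully,
Performance of the Gittins policy in the G/G/1 and G/G/$k$, with and without
setup times,
arXiv:2304.13231, 2023

\bibitem{Scu20}
Z. Scully, I. Grosof, and M. Harchol-Balter,
The Gittins policy is nearly optimal in the M/G/$k$ under extremely general
conditions,
Proceedings of the ACM on Measurement and Analysis of Computing Systems 4, 3,
2020

\bibitem{Scu21a}
Z. Scully, I. Grosof, and M. Harchol-Balter,
Optimal multiserver scheduling with unknown job sizes in heavy traffic,
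arXiv:2003.13232, 2020

\bibitem{Scu21b}
Z. Scully and M. Harchol-Balter,
The Gittins policy in the M/G/1 queue,
arXiv:2111.10703, 2021

\bibitem{Scu18}
Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf,
Optimal scheduling and exact response time analysis for multistage jobs,
arXiv:1805.06865, 2018

\bibitem{Ver05}
M. Verloop, S. Borst, and R. N\'u\~nez-Queija,
Stability of size-based scheduling disciplines in resource-sharing networks,
Performance Evaluation 62, 247--262, 2005

\bibitem{Web92}
R. Weber,
On the Gittins index for multiarmed bandits,
Annals of Applied Probability 2, 1024--1033, 1992

\bibitem{Xie26}
R. Xie, Z. Scully, R. Righter, and I. Grosof,
Optimal scheduling in generalized switch in heavy traffic,
arXiv:2609.17735, 2026

\bibitem{Zha90}
L. Zhang,
Virtual clock: A new traffic control algorithm for packet switching networks,
Proceedings of ACM SIGCOMM, 19--29, 1990

\end{thebibliography}

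\end{document}
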